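\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\title{Minimax Learning of Quantum Thermal Phases\\ from One Copy per Parameter Value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
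The thermal state of a many-body system varies with its control parameters, and one would like to predict its local properties at settings that were never prepared. Onorati et al.\ (2023) showed that, inside a phase of an $n$-qubit lattice system, $\log(n)\,e^{\polylog(1/\varepsilon)}$ random settings suffice for uniform error $\varepsilon$. The minimum number has remained open. In this paper, we determine it up to logarithmic factors. Suppose that each interaction is an unknown function of $q$ parameters with smoothness $s$, and let $p=2+q/s$. Inside a phase the answer is $\varepsilon^{-p}\log n$. When phase transitions are allowed it is $(n/\varepsilon)^{p}$. Both upper bounds rest on a polynomial-time estimator that recovers the whole family of noncommuting Hamiltonians from one copy per setting, at any constant temperature and without any assumption on correlations.
\end{abstract}

\section{Introduction}

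Experiments can now prepare many-body quantum states with a large number of separately controlled couplings. The space of settings is far too large to explore, and low-temperature states are in general hard to simulate. It is therefore natural to measure a system at some settings and to learn to predict it at the others. Here are three examples.
\begin{itemize}
\item {\it Calibrating a simulator.} Each coupling responds to its own control voltages through an unknown nonlinear curve. We want to know which equilibrium state a new choice of voltages will produce.
\item {\it Studying a disordered material.} Each specimen has its own pattern of local strains. We want to predict the local magnetization in a pattern that has not been seen.
\item {\it Mapping a phase diagram.} We do not know where the transitions lie, so we cannot assume that all training states belong to one phase.
\end{itemize}
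In each example the observations come from different Hamiltonians, and no Hamiltonian is seen twice.

A standard model is a lattice Hamiltonian $H(x)=\sum_jh_j(x_j)$ on $n$ qubits, with Gibbs state $\rho(x)\propto e^{-\beta H(x)}$. The learner receives pairs $(x,\rho(x))$ with $x$ uniform. \citet{onorati23a} posed the question of how many pairs are needed to predict every local observable, at every $x$, to accuracy $\varepsilon$. They gave the upper bound $\log(n)\,e^{\polylog(1/\varepsilon)}$ when correlations decay exponentially throughout the family. The quasi-polynomial factor has a simple cause. At accuracy $\varepsilon$, a local expectation in $D$ dimensions depends on about $\log^D(1/\varepsilon)$ parameters, and their estimator averages samples that nearly agree on all of them.

The main contribution of this paper is to answer the question, up to logarithmic factors, for unknown functions $h_j$. If each $h_j$ is a Lipschitz function of one parameter, the answer is $\varepsilon^{-3}\log n$ inside a phase and $(n/\varepsilon)^3$ in general. Our procedure estimates the Hamiltonian, which is additive in the $x_j$ although the state is not. Each copy supplies one noisy correction to the current guess. We show that the expected correction is a contraction at every $x$, so corrections from very different Hamiltonians can be pooled by smoothing in one $x_j$ at a time.

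Estimating the Hamiltonian and predicting observables are different problems. A cold ferromagnet in a very weak field can have rapidly decaying correlations, and yet a small error in every coefficient can reverse its magnetization. Hence the Gibbs state of the fitted Hamiltonian can be a poor predictor, even inside a phase. We deal with this by a second stage, which uses the fitted Hamiltonian to alter fresh copies locally and lets the rest of each copy select the phase.

Earlier work falls into three groups. The first studies prediction across a family of states. \citet{huang22} gave guarantees for gapped ground states, and \citet{lewis24} improved the sample size to $\log(n)2^{\polylog(1/\varepsilon)}$. \citet{onorati23a,onorati23b} obtained bounds of this form for thermal and dissipative phases. \citet{wanner24} removed the factor $\log n$ for the mean squared error of one ground state observable, and noted that these bounds came without lower bounds. \citet{che24} obtained polynomial dependence on $1/\varepsilon$ when the total number of parameters is constant. \citet{fanizza24} gave covering-number bounds for learning a map $x\mapsto\rho(x)$ on average over $x$, using collective measurements.

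The second group learns one fixed Hamiltonian from many copies of one state \citep{anshu21,haah22,bakshi24,chen25,wang26}. The closest papers are \citet{bergamaschi26} and \citet{yang26}. They use a stationarity test, which measures how local expectations drift under a Gibbs sampler built for the current guess \citep[for such samplers, see][]{ckg23,ding25}. Our observables are of this type, and we claim no novelty for the test. Lemma~\ref{lem:identity} below is a form of the entropy production inequality of \citet{spohn78} and of its Fisher information version in \citet{bcv25}; we give a direct proof. Our second stage uses the recovery channels of \citet{chenrouze25}. Restoring a state in order to measure it again goes back to \citet{farhi10}.

The third group is classical. Kernel weighting of nodewise estimating equations, with one observation per distribution, was proposed by \citet{kolar10} and analyzed by \citet{kolar09} for Ising models indexed by time. We combine it with projection on an additive model \citep{stone85}.

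Section~\ref{model} describes the model and Section~\ref{estimation} the procedure. The results are stated in Section~\ref{theory}. Upper bounds are proved in Section~\ref{proof} and lower bounds in Section~\ref{lower}. Supporting lemmas are proved in the appendix.

\section{The Model}\label{model}

Let $\Lambda\subset\mathbb Z^D$ be a cube with $n$ sites and one qubit per site. We write $d$ for the $\ell_\infty$ distance and $B(u,R)$ for balls in $\Lambda$. For $x=(x_j)_{j\in\Lambda}$ in $\cX=([0,1]^q)^\Lambda$, let
\[
H(x)=\sum_{j\in\Lambda}h_j(x_j),\qquad \rho(x)=\frac{e^{-\beta H(x)}}{\tr e^{-\beta H(x)}},
\]
where $h_j(x_j)$ is Hermitian and acts on $B(j,r)$, with $r\ge1$. The terms need not commute. A \emph{sample} is a uniform point $x\in\cX$ together with one copy of $\rho(x)$, and samples are independent.

As in \citet{lewis24}, the geometry is known and the functions $h_j$ are not. \citet{onorati23a} describe the family as known, but their estimator uses only its geometry. If the $h_j$ were known, a learner with unlimited time would need no samples.

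Let $\cP$ be the set of non-identity Pauli strings supported in some $B(j,r)$. For $P\in\cP$, let $\cN(P)$ be the set of such $j$. We \emph{anchor} each $P$ at one site of its support, and distances to $P$ refer to the anchor. For $\theta\in\mathbb R^{\cP}$ put
\[
K_\theta=\sum_{P\in\cP}\theta_PP,\qquad \rho_\theta=e^{-K_\theta}/\tr e^{-K_\theta}.
\]
Then $\rho(x)=\rho_{\theta^*(x)}$, where the coefficients have the additive form
\begin{equation}\label{eq:additive}
\theta^*_P(x)=\sum_{j\in\cN(P)}\theta^*_{j,P}(x_j).
\end{equation}

Let $f_P(x)=\tr(\rho(x)P)$. A classical description of functions $\hat f_P$ is an \emph{$\varepsilon$-accurate predictor} if
\[
\sup_{x\in\cX}\max_{P\in\cP}|\hat f_P(x)-f_P(x)|\le\varepsilon .
\]
By linearity, it predicts any sum $\sum_iO_i$ of observables on balls of radius $r$ with error $O(\varepsilon\sum_i\norm{O_i})$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on $D,r,q,\beta$ and on the constants in the assumptions of Section~\ref{theory}, all of which the learner knows. They do not depend on $n$, $\varepsilon$ or $\delta$. For operators, $\norm{\cdot}$, $\norm{\cdot}_1$ and $\norm{\cdot}_2$ are the operator, trace and Hilbert--Schmidt norms. Finally, $\Theta=[-\beta_\star,\beta_\star]^{\cP}$ with $\beta_\star=\beta(2r+1)^D+1$.

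\section{Estimation Procedure}\label{estimation}

We first define the observables that test a guess $\theta$. Write $X(t)=e^{itK_\theta}Xe^{-itK_\theta}$. Let $\gamma(t)=(2\pi\tau^2)^{-1/2}e^{-t^2/2\tau^2}$, where $\tau\le1/2$ is a constant fixed in Proposition~\ref{prop:contraction}. For a site $u$, a Pauli operator $A\in\{\sigma^x_u,\sigma^z_u\}$ and $\zeta\in\mathbb C$, set
\begin{equation}\label{eq:J}
J_\zeta=\int_{\mathbb R}\gamma(t+i\zeta)A(t)\,dt=e^{\zeta K_\theta}J_0\,e^{-\zeta K_\theta}.
\end{equation}
The second equality follows by shifting the contour. With $\re X=(X+X^\dagger)/2$, define
\begin{equation}\label{eq:G}
G_{u,P}(\theta)=\sum_{A\in\{\sigma^x_u,\sigma^z_u\}}\re\int_{\mathbb R}\left(\frac{[P,J_{1/2+it}]\,J_{1/2+it}^\dagger}{\cos(1/2+it)}-\frac{J_{it}^\dagger\,[P,J_{it}]}{\cos(it)}\right)dt
\end{equation}
and $G_P=\sum_uG_{u,P}$. Their expectations under a true parameter $\theta^*$ are
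\[
F_{u,P}(\theta,\theta^*)=\tr\big(\rho_{\theta^*}G_{u,P}(\theta)\big),\qquad F_P=\sum_uF_{u,P}.
\]
For a classical model, $F$ is a damped relative of the interaction screening gradient of \citet{vuffray16}.

Let $G_P^{(\ell)}(\theta)$ be $G_P$ evaluated after setting $\theta_Q=0$ for all $Q$ with $d(P,Q)>\ell$. These truncated observables are local. Lemma~\ref{lem:measure} uses them to produce, from one copy of $\rho_{\theta^*}$, a bounded vector $g\in\mathbb R^{\cP}$ whose mean is close to $F(\theta,\theta^*)$.

Next we define the smoother. Divide $[0,1]^q$ into $m=b^{-q}$ cubic cells of side $b$. Let $\mathcal S$ be the space of functions that are polynomials of degree less than $s$ on each cell. Take an orthonormal basis $\{\varphi_k\}$ of $\mathcal S$ in $L^2([0,1]^q)$ with each $\varphi_k$ supported on one cell, and let
\[
W(y,y')=\sum_k\varphi_k(y)\varphi_k(y').
\]
For $s=1$ this kernel equals $m$ when $y$ and $y'$ share a cell, and zero otherwise.

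Algorithm~\ref{alg} alternates correction and smoothing. It clips its guess at $x$, coordinate by coordinate, to a box $\Theta(x)$. We take $\Theta(x)=\Theta$ unless stated otherwise.

\begin{algorithm}[ht]
\caption{Estimation of the family of Hamiltonians}\label{alg}
\textbf{Input}: $T$ batches of $N_0$ samples, step size $\alpha$, bandwidth $b$\\
\textbf{Output}: a function $\hat\theta:\cX\to\Theta$
\begin{algorithmic}[1]
\STATE Set $\theta^0\equiv0$.
\FOR{$k=0,\dots,T-1$}
\STATE For each sample $x^i$ in batch $k$, let $\bar\theta^i$ be $\theta^k(x^i)$ clipped to $\Theta(x^i)$.
\STATE Measure $\rho(x^i)$ with the guess $\bar\theta^i$ to get $g^i$, and put $Z^i=\bar\theta^i-\alpha g^i$.
\STATE Set $\displaystyle\theta^{k+1}_P(x)=\frac1{N_0}\sum_i\Big(1+\sum_{j\in\cN(P)}\big(W(x_j,x^i_j)-1\big)\Big)Z^i_P$ for all $P\in\cP$.
\ENDFOR
\STATE Let $\hat\theta(x)$ be $\theta^T(x)$ clipped to $\Theta(x)$.
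\end{algorithmic}
\end{algorithm}

\section{Main theoretical results}\label{theory}

Our only standing assumption concerns the functions $h_j$.
\begin{description}
\item[A1: Smoothness] There is an integer $s\ge1$ such that, for every Pauli coefficient of every $h_j$, all partial derivatives of order less than $s$ are bounded by $1$ and are $1$-Lipschitz.
\end{description}
The case $s=1$ covers the setting of \citet{onorati23a}, after rescaling. Under A1 we have $\norm{\theta^*(x)}_\infty\le\beta_\star-1$.

The next two conditions are alternative ways to say that the family lies in one phase. Let $\Cov_\rho(Y,Y')=\frac12\tr(\rho\{Y,Y'\})-\tr(\rho Y)\tr(\rho Y')$, and fix constants $C_*,\nu>0$. A state $\rho$ \emph{clusters} if
\[
|\Cov_\rho(Y,Y')|\le C_*\min(|S|,|S'|)\,\norm Y\norm{Y'}\,e^{-\nu d(S,S')}
\]
for all observables $Y,Y'$ supported on sets $S,S'$.
\begin{description}
\item[A2: Local indistinguishability] If $Y$ is an observable supported on $S$, and $x_j=x'_j$ whenever $d(j,S)\le R$, then
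\[
|\tr((\rho(x)-\rho(x'))Y)|\le C_*|S|\,\norm Y\,e^{-\nu R}.
\]
\item[A3: Interior of a phase] There is $\eta_0\in(0,1]$ such that $\rho_\theta$ clusters whenever $\norm{\theta-\theta^*(x)}_\infty\le\eta_0$ for some $x$.
\end{description}
Condition A2 is the local indistinguishability condition of \citet{onorati23a}, with exponential decay and no residual term. It holds, with other constants, whenever every $\rho(x)$ clusters; see their paper or Lemma~\ref{lem:stability}(ii). It says nothing about Hamiltonians outside the family. Condition A3 is stronger.

In what follows $\varepsilon,\delta\in(0,1/2)$, and
\[
p=2+q/s .
\]

\begin{thm}\label{thm:ham}
Assume A1, and let $\beta>0$ be any constant. With $N=\varepsilon^{-p}\log(n/\delta)\polylog(1/\varepsilon)$ samples, Algorithm~\ref{alg} achieves
\[
\sup_{x\in\cX}\norm{\hat\theta(x)-\theta^*(x)}_\infty\le\varepsilon
\]
with probability at least $1-\delta$. Each copy is measured separately, by circuits on disjoint balls of radius $O(\log(1/\varepsilon))$. The total number of gates and arithmetic operations is $nN\polylog(1/\varepsilon)$.
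\end{thm}

\begin{thm}\label{thm:phase}
Assume A1. In each of the following cases, $N=\varepsilon^{-p}\log(n/\delta)\polylog(1/\varepsilon)$ samples suffice to output an $\varepsilon$-accurate predictor with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] A2 holds. Each copy is processed separately, by operations on disjoint balls of radius $\polylog(1/\varepsilon)$, and the running time is $nN2^{\polylog(1/\varepsilon)}$.
\item[(b)] A3 holds, and the learner sees only the outcome of measuring each qubit of each copy in an independent random Pauli basis.
\end{enumerate}
\end{thm}

Neither A2 nor A3 is needed if the sample size may be polynomial in $n$.

\begin{cor}\label{cor:across}
Assume A1 only. With $(n/\varepsilon)^{p}\log(1/\delta)\polylog(n/\varepsilon)$ samples and polynomial time, Algorithm~\ref{alg} achieves $\sup_x\norm{\rho_{\hat\theta(x)}-\rho(x)}_1\le\varepsilon$ with probability at least $1-\delta$. In particular, $\hat f_P(x)=\tr(\rho_{\hat\theta(x)}P)$ is $\varepsilon$-accurate.
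\end{cor}

These sample sizes are optimal up to logarithmic factors.

\begin{thm}\label{thm:lower}
Let $\varepsilon$ be smaller than a suitable constant. Consider a learner that may measure all $N$ copies jointly and outputs an $\varepsilon$-accurate predictor with probability at least $2/3$.
\begin{enumerate}
\item[(a)] If it does so for all families satisfying A1 and A2, then $N\ge c\,\varepsilon^{-p}\log(n/\varepsilon)$. The same bound holds for estimating $\theta^*$ as in Theorem~\ref{thm:ham}.
\item[(b)] Let $D\ge2$ and let $\beta$ be a sufficiently large constant. If it does so for all families satisfying A1, then $N\ge c\,(n/\varepsilon)^p$. This holds even if only one fixed single-qubit observable must be predicted.
\end{enumerate}
\end{thm}

{\bf Remarks:}
\begin{enumerate}
\item The exponent $p$ is that of nonparametric regression in $q$ variables. Inside a phase, therefore, an interacting system needs about as many samples as a system of independent spins.
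\item Theorem~\ref{thm:phase}(a) holds under the clustering assumption of \citet{onorati23a} and keeps their quasi-polynomial running time, but it uses adaptive multi-qubit operations. Part (b) uses their measurements, but needs A3.
\item Theorem~\ref{thm:phase}(b) and the predictor in Corollary~\ref{cor:across} evaluate expectations in fitted Gibbs states. This uses no samples. We do not claim that it is efficient.
\item For a classical family, a copy of $\rho(x)$ is one spin configuration. All of the sample bounds then hold with ordinary data.
\end{enumerate}

\section{Proof of the upper bounds}\label{proof}

The proof has three steps. We first show that one correction moves any guess towards the truth, in a family of locally weighted norms. We then show that smoothing preserves this progress uniformly in $x$. Finally we turn the estimate into predictions. Table~\ref{tab} lists the parts.

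\begin{table}[ht]
\centering
\caption{Parts of the proof.}\label{tab}
\begin{tabular}{lp{8.6cm}}
\hline\hline
Result & Role\\
\hline
Lemma~\ref{lem:identity} & The correction has the right sign at every site.\\
Lemmas~\ref{lem:local} and \ref{lem:faithful} & The correction is nearly local, and local errors are visible in every Gibbs state.\\
Proposition~\ref{prop:contraction} & One correction is a contraction.\\
Lemma~\ref{lem:measure} & One copy gives a noisy correction.\\
Proposition~\ref{prop:smooth} & The smoothed iteration converges uniformly in $x$.\\
Lemmas~\ref{lem:stability} and \ref{lem:recovery} & Tools for passing from coefficients to predictions.\\
\hline\hline
\end{tabular}
\end{table}

We use the Lieb--Robinson bound \citep{lieb72,hastings06}. Let $\theta\in\Theta$, let $X$ act on $B(u,2r)$, and let $Y$ act on sites at distance at least $R$ from $u$. Then $\norm{[X(t),Y]}\le C\norm X\norm Ye^{v_0|t|-R}$ for a constant $v_0$. Taking a weighted geometric mean with the trivial bound $2\norm X\norm Y$ gives a constant $\mu>0$ such that
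\begin{equation}\label{eq:LR}
\norm{[X(t),Y]}\le C\norm X\norm Y\,e^{|t|/8-6\mu R}.
\end{equation}

\subsection{One correction}

\begin{lem}\label{lem:identity}
Let $\theta,\theta^*\in\mathbb R^{\cP}$, and write $v=\theta-\theta^*$, $V=K_v$ and $\rho=\rho_{\theta^*}$. For every site $u$, with $\zeta=a+it$,
\begin{equation}\label{eq:identity}
\sum_Pv_PF_{u,P}(\theta,\theta^*)=2\sum_{A}\int_0^{1/2}\!\!\int_{\mathbb R}\re\Big(\frac1{\cos\zeta}\Big)\norm{\rho^\zeta[V,J_\zeta]\rho^{1/2-\zeta}}_2^2\,dt\,da .
\end{equation}
Here $\re(1/\cos\zeta)\ge\cos a/\cosh t>0$. Moreover, $F_{u,P}(\theta^*,\theta^*)=0$ for all $u$ and $P$.
\end{lem}

\begin{lem}\label{lem:local}
There is $C_\tau$, depending also on $\tau$, such that for $\theta,\theta'\in\Theta$,
\[
\norm{G_{u,P}(\theta)-G_{u,P}(\theta')}\le C_\tau\sum_Qe^{-2\mu(d(u,P)+d(u,Q))}|\theta_Q-\theta'_Q| .
\]
The observable $G_P^{(\ell)}(\theta)$ acts on $B(P,\ell+2r)$, and $\norm{G_P(\theta)-G_P^{(\ell)}(\theta)}\le C_\tau e^{-\mu\ell}$.
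\end{lem}

\begin{lem}\label{lem:faithful}
There is a constant $c_0>0$ such that $\norm{\rho^\zeta X\rho^{1/2-\zeta}}_2\ge c_0\norm X$ whenever $\rho=\rho_{\theta^*}$ with $\theta^*\in\Theta$, $X$ acts on a ball of radius $2r$, and $0\le\re\zeta\le1/2$.
\end{lem}

Bounds of the last kind also appear in \citet{anshu21} and \citet{chen25}. For a site $o$ and $\kappa>0$, define
\[
w(u)=e^{-\kappa d(o,u)},\qquad \norm v_o^2=\sum_Pw(P)\,v_P^2 .
\]

\begin{prop}\label{prop:contraction}
There are constants $\tau,\alpha,\kappa_0>0$ and $\lambda\in(0,1)$ such that, for all $\kappa\in(0,\kappa_0]$, all sites $o$ and all $\theta,\theta^*\in\Theta$,
\begin{equation}\label{eq:contraction}
\norm{\theta-\alpha F(\theta,\theta^*)-\theta^*}_o\le\lambda\norm{\theta-\theta^*}_o .
\end{equation}
\end{prop}

\begin{proof}
Use the notation of Lemma~\ref{lem:identity}, and let $I_u$ be the left side of \eqref{eq:identity}. Put
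\[
e_u^2=\sum_{P\text{ anchored at }u}v_P^2,\qquad \bar e_u=\sum_Qe^{-\mu d(u,Q)}|v_Q| .
\]
Let $\kappa\le\mu/2$, so that $w(u)\le w(Q)e^{\mu d(u,Q)/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:schur}
\sum_uw(u)\bar e_u^2\le C\sum_{u,Q}w(u)e^{-\mu d(u,Q)}v_Q^2\le C_1\norm v_o^2,
\end{equation}
where $C_1$ depends on neither $\tau$ nor $\kappa$.

We first bound $I_u$ from below. Let $\re\zeta$ and $\im\zeta$ both lie in $[0,\tau]$. Then $\int\gamma(t+i\zeta)\,dt=1$ and $|\gamma(t+i\zeta)|\le e^{1/2}\gamma(t-\im\zeta)$. We also have $A(t)-A=i\int_0^t[K_\theta,A](t')\,dt'$, where $[K_\theta,A]$ acts on $B(u,2r)$ and has bounded norm. So \eqref{eq:LR} gives
\[
\norm{[Q,A(t)-A]}\le C|t|\,e^{|t|/8-\mu d(u,Q)}.
\]
Integrating in $t$ and summing over $Q$, we get $\norm{[V,J_\zeta-A]}\le C_0\tau\bar e_u$, with $C_0$ independent of $\tau$.

H\"older's inequality gives $\norm{\rho^\zeta Y\rho^{1/2-\zeta}}_2\le\norm Y$ for every $Y$. Applying this to $[V,J_\zeta-A]$, and Lemma~\ref{lem:faithful} to $[V,A]$, we obtain
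\[
\norm{\rho^\zeta[V,J_\zeta]\rho^{1/2-\zeta}}_2^2\ge\tfrac12c_0^2\norm{[V,A]}^2-C_0^2\tau^2\bar e_u^2 .
\]
The operator norm dominates the Euclidean norm of the Pauli coefficients, and every string anchored at $u$ anticommutes with $\sigma_u^x$ or $\sigma_u^z$. Hence $\sum_A\norm{[V,A]}^2\ge4e_u^2$.

The integrand in \eqref{eq:identity} is nonnegative everywhere, and $2\re(1/\cos\zeta)\ge1$ on our square of area $\tau^2$. Therefore
\[
I_u\ge2\tau^2\big(c_0^2e_u^2-C_0^2\tau^2\bar e_u^2\big).
\]
Fix $\tau\le1/2$ so that $C_0^2C_1\tau^2\le c_0^2/2$. Then \eqref{eq:schur} yields
\begin{equation}\label{eq:coercive}
\sum_uw(u)I_u\ge c_0^2\tau^2\norm v_o^2 .
\end{equation}
From now on, constants may depend on $\tau$.

Next we move the weight from $u$ to $P$. Lemmas~\ref{lem:identity} and \ref{lem:local} give
\begin{equation}\label{eq:Fbound}
|F_{u,P}(\theta,\theta^*)|\le\norm{G_{u,P}(\theta)-G_{u,P}(\theta^*)}\le Ce^{-2\mu d(u,P)}\bar e_u .
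\end{equation}
Since $|w(P)-w(u)|\le\kappa\,d(u,P)\,e^{\kappa d(u,P)}w(u)$,
\[
\Big|\sum_Pw(P)v_PF_P-\sum_uw(u)I_u\Big|\le C\kappa\sum_uw(u)\bar e_u^2\le C\kappa\norm v_o^2 .
\]
For $\kappa_0$ small, \eqref{eq:coercive} now gives $\sum_Pw(P)v_PF_P\ge c_2\norm v_o^2$ with $c_2=c_0^2\tau^2/2$.

Finally, \eqref{eq:Fbound}, the Cauchy--Schwarz inequality and \eqref{eq:schur} give $\norm F_o^2\le C_2\norm v_o^2$, where we may take $C_2>c_2^2$. With $\alpha=c_2/C_2$, expanding the square gives $\norm{v-\alpha F}_o^2\le(1-c_2^2/C_2)\norm v_o^2$.
\end{proof}

\subsection{Pooling the corrections}

\begin{lem}\label{lem:measure}
Let $\theta,\theta^*\in\Theta$ and $\ell\ge1$. Given $\theta$ and one copy of $\rho_{\theta^*}$, circuits on disjoint balls of radius $\ell+2r$, with $n\,\mathrm{poly}(\ell)$ gates in total, produce a vector $g$ such that for all $P$,
\[
|g_P|\le C\ell^{2D},\qquad|\E g_P-F_P(\theta,\theta^*)|\le Ce^{-c\ell}.
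\]
\end{lem}

We state the next result for a general correction, because we will use it twice.

\begin{prop}\label{prop:smooth}
Assume A1, and let $\xi\in(0,1/2)$ and $\Gamma\ge1$. Suppose that $\theta^*(x)\in\Theta(x)\subset\Theta$ for all $x$. Suppose also that measuring $\rho(x)$ with any guess $\theta\in\Theta(x)$ gives
\[
\norm g_\infty\le\Gamma,\qquad\norm{\E g-\tilde F(\theta,\theta^*(x))}_\infty\le\xi,
\]
where $\tilde F$ satisfies \eqref{eq:contraction} at these arguments, for all $o$ and for some constants $\alpha,\kappa>0$ and $\lambda<1$. Take
\[
b=1/\lceil\xi^{-1/s}\rceil,\qquad T=\lceil C\log(1/\xi)\rceil,\qquad N_0=\big\lceil C\Gamma^2\xi^{-p}\log\tfrac n{\xi\delta}\big\rceil .
\]
Then $\sup_x\norm{\hat\theta(x)-\theta^*(x)}_\infty\le C\xi$ with probability at least $1-\delta$.
\end{prop}

\begin{proof}
For a function $\phi$ on $\cX$, define
\[
\Pi_j\phi(x)=\E_{x'}\big[W(x_j,x'_j)\phi(x')\big],\qquad \cA_P\phi=\E\phi+\sum_{j\in\cN(P)}(\Pi_j\phi-\E\phi).
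\]
Because the $x_j$ are independent, $\E$ and the operators $\Pi_j-\E$ are mutually orthogonal projections in $L^2(\cX)$. So $\cA_P$ is the orthogonal projection on the space $\mathcal S_P$ of sums $\sum_{j\in\cN(P)}\phi_j(x_j)$ with $\phi_j\in\mathcal S$. We write $\cA$ for the operator that applies $\cA_P$ to coordinate $P$.

Since $|\varphi_k|\le C\sqrt m$, we have $\int|W(y,y')|\,dy'\le C$. Hence $\cA_P$ is also bounded on $L^\infty$. By \eqref{eq:additive} and Taylor's theorem, $\theta_P^*$ is uniformly within $Cb^s\le C\xi$ of $\mathcal S_P$. It follows that $\cA\theta^*-\theta^*$ is uniformly $O(\xi)$.

Let $v^k=\theta^k-\theta^*$, let $\bar\theta^k$ be the clipped iterate, and put
\[
z^k(x)=\bar\theta^k(x)-\alpha\tilde F(\bar\theta^k(x),\theta^*(x))-\theta^*(x).
\]
Clipping increases no coordinate of the error, so
\begin{equation}\label{eq:pointwise}
\norm{z^k(x)}_o\le\lambda\norm{v^k(x)}_o\quad\text{for all $x$ and $o$}.
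\end{equation}
Given the earlier batches, the mean of $\theta^{k+1}$ is uniformly within $C\xi$ of $\cA(\theta^*+z^k)$. Apply Lemma~\ref{lem:deviation} of Appendix~\ref{app:dev} with failure probability $\delta/T$ in each round. With probability at least $1-\delta$, for all $k<T$,
\begin{equation}\label{eq:recursion}
v^{k+1}=\cA z^k+\Delta^k,\qquad\sup_x\norm{\Delta^k(x)}_\infty\le C\xi .
\end{equation}
The weights $w$ are summable, so $\norm{\Delta^k(x)}_o\le C\xi$ as well. We work on this event. Expectations below are over a fresh uniform $x$.

Fix $o$ and let $E_k=(\E\norm{v^k(x)}_o^2)^{1/2}$. Each $\cA_P$ is a contraction in $L^2$. So \eqref{eq:pointwise} and \eqref{eq:recursion} give
\[
E_{k+1}\le\lambda E_k+C\xi .
\]

To get a uniform bound, fix also a site $j$ and a cell $\mathsf c$, and let
\[
U_k=\big(\E[\norm{v^k(x)}_o^2\mid x_j\in\mathsf c]\big)^{1/2}.
\]
Split $\cA_Pz^k_P$ into $\Pi_jz^k_P$, which is omitted if $j\notin\cN(P)$, and a remainder. Conditionally on $x_j\in\mathsf c$, the operator $\Pi_j$ is still an orthogonal projection. The remainder does not depend on $x_j$. Its conditional $L^2$ norm therefore equals its unconditional one, which is at most that of $z_P^k$. The triangle inequality gives
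\[
U_{k+1}\le\lambda U_k+\lambda E_k+C\xi .
\]
Since $E_0,U_0\le C$, both $E_T$ and $U_T$ are at most $C((T+1)\lambda^T+\xi)\le C\xi$.

Now fix $P$ and let $o$ be its anchor. The function $v_P^T$ is uniformly within $C\xi$ of some $\phi\in\mathcal S_P$. The bound on $E_T$ gives $|\E\phi|\le C\xi$. On each cell, $\E[\phi\mid x_j]$ is a polynomial of bounded degree, and the bound on $U_T$ shows that its root mean square there is at most $C\xi$. By equivalence of norms on such polynomials, its supremum is at most $C\xi$. The claim follows from the decomposition $\phi=\E\phi+\sum_{j\in\cN(P)}(\E[\phi\mid x_j]-\E\phi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Take $\xi=c\varepsilon$ and $\ell=\lceil C\log(1/\xi)\rceil$. By Proposition~\ref{prop:contraction} and Lemma~\ref{lem:measure}, Proposition~\ref{prop:smooth} applies with $\tilde F=F$ and $\Gamma=C\ell^{2D}$. An iterate is stored as $O(nm)$ coefficients, with $m\le N_0$. Each sample reads and updates $O(n)$ of them, which gives the operation count.
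\end{proof}

\subsection{From coefficients to predictions}

The next lemma is standard. Part (ii) is the quantum belief propagation argument used by \citet{onorati23a}.

\begin{lem}\label{lem:stability}
(i) For all $\theta,\theta'$ we have $\norm{\rho_\theta-\rho_{\theta'}}_1\le\norm{K_\theta-K_{\theta'}}$ and $\mathrm{KL}(\rho_\theta\Vert\rho_{\theta'})\le\norm{K_\theta-K_{\theta'}}^2$.

(ii) Let $\theta:[0,1]\to\Theta$ be a Lipschitz path along which the Gibbs states cluster. For an observable $Y$ supported on $S$,
\[
|\tr((\rho_{\theta(1)}-\rho_{\theta(0)})Y)|\le C\norm Y\sum_Qe^{-c\,d(Q,S)}\int_0^1|\dot\theta_Q| .
\]
\end{lem}

Corollary~\ref{cor:across} follows from part (i) and Theorem~\ref{thm:ham} with accuracy $\varepsilon/|\cP|$, since $|\cP|\le Cn$.

We quote the following result. It holds at every constant temperature and makes no assumption on correlations.

\begin{lem}[\citealp{chenrouze25}]\label{lem:recovery}
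For $\theta\in\Theta$, $S\subset\Lambda$ and $\ell\ge1$, there is a channel $\cR_{S,\ell,\theta}$ such that
\[
\norm{\cR_{S,\ell,\theta}(\rho_\theta)-\rho_\theta}_1\le Ce^{C|S|-c\ell}.
\]
It begins by replacing the qubits of $S$ with maximally mixed ones. It acts on the sites within distance $\ell$ of $S$, and it depends only on the coefficients of strings supported there.
\end{lem}

The channel is explicit. After the replacement, it runs a time average of the sampler of \citet{ckg23}, with jumps on $S$ and the Hamiltonian truncated to the stated neighborhood.

\begin{proof}[Proof of Theorem~\ref{thm:phase}(a)]
It suffices to reach accuracy $C\varepsilon$. Fix a site $o$. We use four balls $B_i=B(o,R_i)$. Let
\[
R_1=\lceil C'\log(1/\varepsilon)\rceil,\qquad R_2=2R_1,\qquad R_3=R_2+\ell_1,
\]
where $\ell_1=\lceil CR_2^D\rceil$ makes the error in Lemma~\ref{lem:recovery} at most $\varepsilon$ for $S=B_2$. Since $R_3$ is polynomial in $R_1$, a large constant $C'$ ensures $R_1\ge2r$ and $R_3^De^{-\nu R_1}\le\varepsilon$.

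Let $\mathcal Y$ be a grid of mesh $\varepsilon/R_1^D$ for the parameters $(x_j)_{j\in B_1}$. For $y\in\mathcal Y$, let $x^y$ be $x$ with those parameters replaced by $y$. Let $L$ be the number of pairs $(y,P)$ with $y\in\mathcal Y$ and $P$ anchored at $o$, so that $\log L\le\polylog(1/\varepsilon)$. Choose $\ell_2=\polylog(1/\varepsilon)$ so that the error in Lemma~\ref{lem:recovery} is at most $\varepsilon/L$ for $S=B_3$, and put $R_4=R_3+\ell_2$. The same radii can be used for every $o$.

Run Algorithm~\ref{alg} with accuracy $\varepsilon/R_4^D$ and failure probability $\delta/2$, and suppose that it succeeds. On a fresh sample $(x,\rho(x))$, perform the following three operations for each pair $(y,P)$ in turn:
\begin{enumerate}
\item Apply $\cR_y=\cR_{B_2,\ell_1,\hat\theta(x^y)}$.
\item Measure $P$ and record the outcome $\pm1$.
\item Apply $\cR'=\cR_{B_3,\ell_2,\hat\theta(x)}$.
\end{enumerate}
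We claim that, for every $x$, the outcome for $(y,P)$ has mean within $C\varepsilon$ of $f_P(x^y)$.

For any $x'\in\cX$, let $\tilde\rho(x')$ be the Gibbs state with coefficients $\hat\theta(x')$ on strings supported in $B_4$, and $\theta^*(x')$ on all other strings. Lemma~\ref{lem:stability}(i) gives
\begin{equation}\label{eq:hybrid}
\norm{\tilde\rho(x')-\rho(x')}_1\le C\varepsilon .
\end{equation}
The channels $\cR_y$ and $\cR'$ depend only on coefficients inside $B_4$. So they are exactly the channels of Lemma~\ref{lem:recovery} for $\tilde\rho(x^y)$ and $\tilde\rho(x)$, respectively.

Operations 1 and 2 act inside $B_3$, which $\cR'$ discards. Averaged over the earlier outcomes, the state after $k\le L$ pairs is therefore $(\cR')^k(\rho(x))$. Channels contract the trace norm, so
\[
\norm{(\cR')^k(\rho(x))-\tilde\rho(x)}_1\le\norm{\rho(x)-\tilde\rho(x)}_1+k\varepsilon/L\le C\varepsilon .
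\]
Thus the estimation error is paid only once, however often the copy is reused. The mean outcome for $(y,P)$ is within $C\varepsilon$ of $\tr(\rho(x)Y)$, where $Y=\cR_y^\dagger(P)$.

The observable $Y$ has norm at most $1$ and is supported on $B_3\setminus B_2$. The points $x$ and $x^y$ agree within distance $R_1$ of this set. With an error of at most $C\varepsilon$ at each step,
\[
\tr(\rho(x)Y)\approx\tr(\rho(x^y)Y)\approx\tr(\tilde\rho(x^y)Y)\approx\tr(\tilde\rho(x^y)P)\approx f_P(x^y).
\]
The four steps use A2, \eqref{eq:hybrid}, Lemma~\ref{lem:recovery} and \eqref{eq:hybrid} again. This proves the claim.

Now let $z\in\cX$ be any point whose parameters in $B_1$ round to $y$. By A1 and Lemma~\ref{lem:stability}(i), $|f_P(z)-f_P(z^y)|\le C\varepsilon$. By A2, $|f_P(z^y)-f_P(x^y)|\le C\varepsilon$. Define $\hat f_P(z)$ as the average outcome for $(y,P)$ over $C\varepsilon^{-2}\log(nL/\delta)$ fresh samples. Outcomes from different samples are independent. Hoeffding's inequality and a union bound over $(o,y,P)$ give accuracy $C\varepsilon$ everywhere, with probability at least $1-\delta/2$.

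Sites $o$ whose balls $B_4$ are disjoint can share a copy, since operations on one ball do not change the marginal on another. The sites split into $(2R_4+1)^D$ such groups. So this stage uses $\varepsilon^{-2}\log(n/\delta)\polylog(1/\varepsilon)$ samples. Each channel acts on $\polylog(1/\varepsilon)$ qubits, and can be computed and implemented to accuracy $\varepsilon/L$ by brute force in time $2^{\polylog(1/\varepsilon)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(b)]
A random Pauli measurement gives a bounded unbiased estimate of every observable of bounded norm on a bounded number of qubits, and the observable may be chosen afterwards \citep{huang20}. First apply Proposition~\ref{prop:smooth} with $\tilde F=F$ and a small constant $\xi$, estimating $G_P^{(\ell)}$ in this way for a large constant $\ell$. With $O(\log(n/\delta))$ samples we get a function $\theta^{\rm in}$ uniformly within $\eta_0/2$ of $\theta^*$.

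Run the algorithm again on new samples, with $\Theta(x)=\theta^{\rm in}(x)+[-\eta_0/2,\eta_0/2]^{\cP}$. This box lies in $\Theta$ and contains $\theta^*(x)$, and all its Gibbs states cluster by A3. For a constant $\ell_0$, use the correction
\[
\tilde F_P(\theta,\theta^*)=\tr\big((\rho_{\theta^*}-\rho_\theta)\,G_P^{(\ell_0)}(\theta)\big).
\]
The term with $\rho_\theta$ is known to the learner, so one measurement outcome gives a bounded unbiased estimate of $\tilde F$.

By Lemma~\ref{lem:identity}, $\tr(\rho_\theta G_P(\theta))=0$. Hence
\[
F_P-\tilde F_P=\sum_{\ell>\ell_0}\tr\big((\rho_{\theta^*}-\rho_\theta)(G_P^{(\ell)}-G_P^{(\ell-1)})\big).
\]
By Lemma~\ref{lem:local}, the $\ell$-th difference has norm at most $Ce^{-\mu\ell}$ and acts on $B(P,\ell+2r)$. Apply Lemma~\ref{lem:stability}(ii) on the segment from $\theta$ to $\theta^*$, with its decay rate lowered to a constant $c'\le\mu/2$. For $v=\theta-\theta^*$ this gives
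\[
|F_P-\tilde F_P|\le C\sum_{\ell>\ell_0}e^{-\mu\ell}\sum_Qe^{c'\ell-c'd(P,Q)}|v_Q|\le Ce^{-\mu\ell_0/2}\sum_Qe^{-c'd(P,Q)}|v_Q| .
\]
Take $\kappa=\min(\kappa_0,c'/2)$. As in \eqref{eq:schur}, $\norm{F-\tilde F}_o\le Ce^{-\mu\ell_0/2}\norm v_o$. For large $\ell_0$, therefore, $\tilde F$ satisfies \eqref{eq:contraction} with $(1+\lambda)/2$ in place of $\lambda$.

Proposition~\ref{prop:smooth} with $\xi=c\varepsilon$ now gives $\hat\theta$ uniformly within $C\xi$ of $\theta^*$. By Lemma~\ref{lem:stability}(ii), the predictor $\hat f_P(x)=\tr(\rho_{\hat\theta(x)}P)$ is $\varepsilon$-accurate.
\end{proof}

\section{Proof of the lower bounds}\label{lower}

We now prove Theorem~\ref{thm:lower}. All Hamiltonians in this section are diagonal. A copy is then equivalent to a classical spin configuration, so the inequalities of Fano and Assouad \citep{tsybakov09} apply to every measurement strategy.

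Fix a smooth function with values in $[0,1]$, supported in the interior of $[0,1]^q$ and equal to $1$ at the center. Let $\psi_{\mathsf c}$ be its rescaling to a cell $\mathsf c$ of side $b$. Given a small $\eta>0$, choose $b\asymp\eta^{1/s}$ so that every signed sum of the functions $\eta\psi_{\mathsf c}/\beta$ satisfies A1. There are $m\asymp\eta^{-q/s}$ cells.

\medskip\noindent{\bf Part (a): independent spins.} Let $\eta=3\varepsilon$. For each of the $nm$ pairs $(j,\mathsf c)$, consider
\[
\beta H(x)=-\eta\,\psi_{\mathsf c}(x_j)\,\sigma_j^z .
\]
These families satisfy A1 and A2. They also satisfy A3 with suitable constants, by high-temperature clustering \citep{kliesch14}.

When $x_j$ is the center of $\mathsf c$, the mean of $\sigma_j^z$ is $\tanh\eta>2\varepsilon$ in family $(j,\mathsf c)$ and zero in all the others. So an $\varepsilon$-accurate predictor identifies the family, as does an $\varepsilon$-accurate estimate of $\theta^*$. Each Hamiltonian vanishes unless $x_j\in\mathsf c$. By Lemma~\ref{lem:stability}(i), one sample has divergence at most $\eta^2/m$ from a sample with $H=0$. Fano's inequality gives $N\eta^2/m\ge\frac23\log(nm)-\log2$, which is the claimed bound.

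\medskip\noindent{\bf Part (b): a ferromagnet at coexistence.} Let $\langle\cdot\rangle$ denote expectation in the nearest-neighbor Ising model on $\Lambda$ with coupling $\beta$, no field and free boundary. For large $\beta$,
\begin{equation}\label{eq:order}
\langle\sigma_i^z\sigma_j^z\rangle\ge2^{-D}\quad\text{for all }i,j\in\Lambda .
\end{equation}
We recall the Peierls argument. Let $D=2$. If the two spins differ, the disagreeing edges contain a minimal cut that separates $i$ from $j$. In a square, a minimal cut with $k$ edges is a dual path or cycle within distance $O(k)$ of $i$ or $j$, so there are at most $Ck^23^k$ of them. Flipping one side shows that all $k$ edges disagree with probability at most $e^{-2\beta k}$. Summing over $k$ gives a correlation of at least $1/2$ for large $\beta$.

For $D>2$, go from $i$ to $j$ by changing one coordinate at a time. Each step stays in a square slice. By Griffiths' inequalities \citep{friedli17}, correlations increase when couplings are added and are supermultiplicative along the chain. This gives \eqref{eq:order}.

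Let $\eta=2^{D+5}\varepsilon/n$, so that $\eta n\le1$ for small $\varepsilon$. For a sign array $\omega\in\{\pm1\}^{n\times m}$, consider
\[
\beta H_\omega(x)=-\beta\sum_{i\sim j}\sigma_i^z\sigma_j^z-\eta\sum_{j}\sum_{\mathsf c}\omega_{j,\mathsf c}\,\psi_{\mathsf c}(x_j)\,\sigma_j^z .
\]
This family satisfies A1. Fix a site $o$ and let $f_\omega(x)$ be the mean of $\sigma_o^z$.

Suppose that $\omega$ and $\omega'$ differ in at least $nm/8$ entries. After possibly exchanging them, there is a set $S$ of at least $n/16$ sites, each of which has a cell where $\omega=1$ and $\omega'=-1$. For $j\in S$ put $x_j$ at the center of such a cell. For $j\notin S$ put $x_j=0$, where all the bumps vanish.

Let $M_S=\sum_{j\in S}\sigma_j^z$. Spin-flip symmetry gives $f_{\omega'}(x)=-f_\omega(x)$. Griffiths' first inequality gives $\langle\sigma_o^zM_S^k\rangle\ge0$ for all $k$. Together with \eqref{eq:order},
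\[
f_\omega(x)=\frac{\langle\sigma_o^z\sinh(\eta M_S)\rangle}{\langle\cosh(\eta M_S)\rangle}\ge\frac{\eta\,2^{-D}|S|}{\cosh1}\ge\frac{2\varepsilon}{\cosh1}>\varepsilon .
\]
Hence $\sup_x|f_\omega(x)-f_{\omega'}(x)|>2\varepsilon$.

Draw $\omega$ uniformly. Let $\hat\omega$ be any array for which $f_{\hat\omega}$ is uniformly within $\varepsilon$ of the learner's output, or an arbitrary array if there is none. When the learner succeeds, $\hat\omega$ has fewer than $nm/8$ wrong entries. So the expected fraction of wrong entries is at most $\frac23\cdot\frac18+\frac13=\frac5{12}$.

On the other hand, flipping $\omega_{j,\mathsf c}$ changes $\beta H_\omega(x)$ by at most $2\eta$ in norm, and only when $x_j\in\mathsf c$. By Lemma~\ref{lem:stability}(i) and Pinsker's inequality, the two data sets are within total variation $(2N\eta^2/m)^{1/2}$. If $N<m/(72\eta^2)$, this is less than $1/6$. Every entry of $\hat\omega$ is then wrong with probability greater than $5/12$, a contradiction. Therefore $N\ge m/(72\eta^2)\ge c\,(n/\varepsilon)^p$. \hfill$\Box$

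\section{Conclusion}

We have determined, up to logarithmic factors, how many samples are needed to predict a smooth family of quantum Gibbs states at all parameter values. The Hamiltonians can always be learned from $\varepsilon^{-p}\log n$ samples, up to such factors. Local observables cost the same inside a phase, and a factor $n^p$ more when transitions are allowed.

Several questions remain. We do not know whether single-qubit measurements attain the optimal rate under A2 alone, or when the running time in Theorem~\ref{thm:phase}(a) can be made polynomial in $1/\varepsilon$. Our smoothing step uses the independence of the $x_j$, and it would be useful to allow correlated designs. We have also made no attempt to optimize the dependence on $\beta$.

\appendix

\section{A large deviation inequality}\label{app:dev}

\begin{lem}\label{lem:deviation}
Consider one round of Algorithm~\ref{alg}, conditionally on the earlier rounds. Suppose that $\norm{g^i}_\infty\le\Gamma$, with $\Gamma\ge1$. Let $\xi\le1$ and $N_0\ge C\Gamma^2m\,\xi^{-2}\log(nm/\delta')$, where $\delta'\le1/2$. Then, with probability at least $1-\delta'$,
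\[
\sup_x\norm{\theta^{k+1}(x)-\E\theta^{k+1}(x)}_\infty\le\xi .
\]
\end{lem}

\begin{proof}
The update is determined by the $O(nm)$ averages $N_0^{-1}\sum_i\varphi(x_j^i)Z_P^i$, where $j\in\cN(P)$ and $\varphi$ is a basis function or the constant $1$. The summands are independent. They are bounded by $C\Gamma\sqrt m$ and have second moment at most $C\Gamma^2$. Put $\mathcal L=\log(nm/\delta')$. By Bernstein's inequality and a union bound, with probability at least $1-\delta'$ every average is within
\[
C\Gamma\big(\sqrt{\mathcal L/N_0}+\sqrt m\,\mathcal L/N_0\big)
\]
of its mean. Each value $\theta_P^{k+1}(x)$ is a combination of $O(1)$ of these averages, with coefficients at most $C\sqrt m$. The claim follows.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Lemma~\ref{lem:identity}}

Fix $A$ and let $M(\zeta)=\rho^\zeta J_\zeta\,\rho^{1/2-\zeta}$, an entire matrix function. Since $\log\rho$ equals $-K_{\theta^*}$ plus a scalar, \eqref{eq:J} gives
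\[
M'(\zeta)=\rho^\zeta[V,J_\zeta]\rho^{1/2-\zeta}.
\]
Both $M$ and $M'$ are bounded on the strip $0\le a\le1/2$, where $\zeta=a+it$. On this strip, $\re\cos\zeta=\cos a\cosh t$ and $|\cos\zeta|\le\cosh t$. This gives the stated bound on $\re(1/\cos\zeta)$, and also $|1/\cos\zeta|\le Ce^{-|t|}$.

Let $\Psi(\zeta)=\tr(M(\zeta)^\dagger M'(\zeta))/\cos\zeta$. The factor $M^\dagger$ is antiholomorphic and the other factors are holomorphic, so
\[
(\partial_a+i\partial_t)\Psi=2\norm{M'(\zeta)}_2^2/\cos\zeta .
\]
Integrate over the strip. The term $\partial_t\Psi$ contributes nothing, because $\Psi\to0$ as $|t|\to\infty$. Thus
\[
\int_{\mathbb R}\big(\Psi(\tfrac12+it)-\Psi(it)\big)\,dt=2\int_0^{1/2}\!\!\int_{\mathbb R}\frac{\norm{M'(\zeta)}_2^2}{\cos\zeta}\,dt\,da .
\]
By cyclicity of the trace, $\tr(M^\dagger M')$ equals $\tr(\rho J_\zeta^\dagger[V,J_\zeta])$ when $a=0$, and $\tr(\rho[V,J_\zeta]J_\zeta^\dagger)$ when $a=1/2$. Take real parts, expand $V=\sum_Pv_PP$ and sum over $A$. This gives \eqref{eq:identity}.

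For the last claim, let $v$ have the single nonzero coordinate $v_P$. Then $v_PF_{u,P}(\theta^*+v,\theta^*)\ge0$ for both signs of $v_P$. Letting $v_P\to0$ gives $F_{u,P}(\theta^*,\theta^*)=0$ by continuity. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:local}}

Insert \eqref{eq:J} in \eqref{eq:G}. For $\zeta=a+it$ we have $|\gamma(t_1+i\zeta)|=e^{a^2/2\tau^2}\gamma(t_1-t)$. So $G_{u,P}$ is the Hermitian part of integrals of $[P,A(t_1)]A(t_2)$ and $A(t_2)[P,A(t_1)]$. The weights do not depend on $\theta$, and their modulus is at most
\begin{equation}\label{eq:weight}
C_\tau\,e^{-|t|}\gamma(t_1-t)\gamma(t_2-t)\,dt\,dt_1\,dt_2 .
\end{equation}
The function $e^{(|t_1|+|t_2|)/4}$ is integrable against \eqref{eq:weight}.

Write $d_P=d(u,P)$ and $d_Q=d(u,Q)$, and let $\partial$ be the derivative in $\theta_Q$. Duhamel's formula gives
\[
\partial A(t)=i\int_0^t[Q(t'),A(t)]\,dt' .
\]
By \eqref{eq:LR}, $\norm{\partial A(t)}\le Ce^{|t|/4-6\mu d_Q}$ and $\norm{[P,A(t)]}\le Ce^{|t|/8-6\mu d_P}$. We claim that also
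\[
\norm{[P,\partial A(t)]}\le Ce^{|t|/4-2\mu(d_P+d_Q)} .
\]
If $d_Q\ge d_P/2$, this follows from the bound on $\partial A(t)$. Otherwise $d(P,Q)\ge d_P/2\ge(d_P+d_Q)/3$, and the claim follows from \eqref{eq:LR} and
\[
\norm{[P,[Q(t'),A(t)]]}\le2\norm{[P,Q(t')]}+2\norm{[P,A(t)]}.
\]
The product rule now gives $\norm{\partial G_{u,P}}\le C_\tau e^{-2\mu(d_P+d_Q)}$ on the convex set $\Theta$. This proves the first assertion.

Summing the first assertion over all $u$, and over $Q$ with $d(P,Q)>\ell$, gives the truncation error, because then $d_P+d_Q>\ell$. The truncated Hamiltonian acts on $B(P,\ell+2r)$. For $u$ in this ball, the truncated $G_{u,P}$ acts on the ball. For $u$ outside it, $J_\zeta=A$ commutes with $P$ and the term vanishes. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:faithful}}

Imaginary powers of $\rho$ are unitary, so we may take $\zeta=a\in[0,1/2]$. Normalize $\norm X=1$. Let $E_k$ be the eigenvalues of $K_{\theta^*}$ and $\pi_k$ the corresponding eigenvalues of $\rho$. Put $\chi=\tr(\rho X^\dagger X)=\sum_{k,l}\pi_l|X_{kl}|^2$. Since $X$ is local,
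\[
\Big|\sum_{k,l}\pi_l|X_{kl}|^2(E_k-E_l)\Big|=|\tr(\rho X^\dagger[K_{\theta^*},X])|\le C .
\]
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\norm{\rho^aX\rho^{1/2-a}}_2^2=\sum_{k,l}\pi_l|X_{kl}|^2e^{-2a(E_k-E_l)}\ge\chi\,e^{-C/\chi}.
\end{equation}
The right side increases with $\chi$, so it remains to show that $\chi\ge c$.

Let $\rho_B$ be the marginal of $\rho$ on the ball $B$. Let $\phi'$ be a top eigenvector of $\rho_B$, and let $\phi$ be any unit vector on $B$. Apply \eqref{eq:jensen} with $a=1/2$ to the operator $|\phi\rangle\langle\phi'|$. For this operator $\chi\ge2^{-|B|}$, and the left side equals $\langle\phi|\rho_B|\phi\rangle$. Hence $\rho_B\ge cI$. It follows that $\chi\ge c$ for every $X$ on $B$ of norm one. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:measure}}

Fix $P$ and use the Hamiltonian truncated as in $G_P^{(\ell)}$. Expanding the commutators in \eqref{eq:G} gives four ordered products of $P$, $A(t_1)$ and $A(t_2)$, each of which is unitary.

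Choose uniformly a site $u\in B(P,\ell+2r)$, an operator $A$ and one of the four products. Draw $t$ with density $e^{-|t|}/2$, and draw $t_1,t_2$ independently from the normal law with mean $t$ and variance $\tau^2$. Call the resulting unitary $U$. By \eqref{eq:weight}, $G_P^{(\ell)}=\E\re(\varpi U)$ for an explicit complex weight $\varpi$ with $|\varpi|\le C\ell^D$. A Hadamard test of $(\varpi/|\varpi|)U$, multiplied by $|\varpi|$, is an unbiased estimate of $\tr(\rho_{\theta^*}G_P^{(\ell)})$.

Return zero if $\max(|t_1|,|t_2|)>\ell$, which has probability at most $Ce^{-\ell/2}$. Otherwise implement the evolutions to error $e^{-\ell}$ with $\mathrm{poly}(\ell)$ gates \citep{berry15}. Together with Lemma~\ref{lem:local}, the bias relative to $F_P$ is at most $Ce^{-c\ell}$.

Finally, divide $\cP$ into at most $C\ell^D$ classes so that the balls $B(P,\ell+2r)$ within a class are disjoint. Choose one class uniformly and run the test for each of its members. Multiply the results by the number of classes, and set $g_P=0$ for all other $P$. \hfill$\Box$

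\subsection{Proof of Lemma~\ref{lem:stability}}

For (i), Pinsker's inequality gives
\begin{align*}
\norm{\rho_\theta-\rho_{\theta'}}_1^2&\le\mathrm{KL}(\rho_\theta\Vert\rho_{\theta'})+\mathrm{KL}(\rho_{\theta'}\Vert\rho_\theta)\\
&=\tr\big((\rho_\theta-\rho_{\theta'})(K_{\theta'}-K_\theta)\big)\le\norm{\rho_\theta-\rho_{\theta'}}_1\norm{K_\theta-K_{\theta'}} .
\end{align*}
Both bounds follow.

For (ii), we use the formula of \citet{hastings07}; see also \citet{anshu21}. It states that
\[
\frac{\partial}{\partial\theta_Q}\tr(\rho_\theta Y)=-\Cov_{\rho_\theta}(\Phi(Q),Y),\qquad\Phi(Q)=\int_{\mathbb R}\tfrac2\pi\log\coth\big(\tfrac{\pi|t|}2\big)\,Q(t)\,dt .
\]
The weight is a probability density with tails $O(e^{-\pi|t|})$. Let $R=d(Q,S)$, and average $\Phi(Q)$ over conjugation by Haar-random unitaries outside $B(Q,R/2)$. The result acts on this ball and has norm at most $1$. By \eqref{eq:LR}, it differs from $\Phi(Q)$ by at most $Ce^{-3\mu R}$. Clustering then gives
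\[
|\Cov_{\rho_\theta}(\Phi(Q),Y)|\le C\norm Y\big(e^{-3\mu R}+(R+1)^De^{-\nu R/2}\big)\le C\norm Ye^{-cR}.
\]
Integrating along the path completes the proof. \hfill$\Box$

\end{document}
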